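# TRIANGLE-FREE DECOMPOSITION BOUNDS FOR STANDARD QUADRATIC OPTIMIZATION: ONE DOMINATING SDP, EXTENSIONS AND LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bomze, Locatelli and Tardella bound the minimum of a quadratic form over the simplex by splitting it into a convex part and a second part. The second part has constant diagonal, and its convexity graph lies in a prescribed cycle. We remove both restrictions.

For a prescribed triangle-free graph and an arbitrary diagonal, the best bound needs only one additional matrix inequality. The first level of Parrilo's hierarchy dominates all these bounds simultaneously. It even dominates decompositions with any number of parts whose convexity graphs have no gem subgraph. This is sharp: if a graph contains a gem, no fixed level is exact on all instances whose convexity graph lies in it.

For fixed $k$, a new relaxation of polynomial size also covers all $K_5$-free convexity graphs with at most $k$ triangles on each edge. The condition on triangles cannot be dropped: an instance-independent semidefinite relaxation that is exact for all 3-colorable convexity graphs has size $2^{n^{\Omega(1)}}$.

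**Key Words:** standard quadratic optimization, Semidefinite Programming, convexity graph, copositivity, maximum weight clique.

## 1 Introduction

Given a symmetric $n\times n$ matrix $Q$, the standard quadratic optimization problem (StQP) asks for

$$\ell_Q=\min\{x^\top Qx: x\in\Delta\},\qquad \Delta=\{x\in\mathbb R^n_+: e^\top x=1\},$$

where $e$ is the all-ones vector. Since $\ell_{S+T}\ge\ell_S+\ell_T$, every splitting of $Q$ into easily minimized parts gives a lower bound for this NP-hard problem.

Convex forms are easy to minimize. So are forms whose *convexity graph* $\mathcal G(T)$ has only small cliques. This graph joins $i$ and $j$ when

$$c_{ij}=t_{ii}+t_{jj}-2t_{ij}>0,$$

and $\ell_T$ is always attained on a face of $\Delta$ indexed by one of its cliques [24].

The strongest bound of Bomze, Locatelli and Tardella [6] is the convex/edge-optimal decomposition (cved) bound. It uses $Q=S+T$ with $S$ positive semidefinite (psd), $T$ of constant diagonal, and $\mathcal G(T)$ inside a fixed $n$-cycle $H$, $n\ge4$. With $E=ee^\top$ and $A_H$ the adjacency matrix, their Theorem 8 reads

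$$\ell_Q^{\rm cved}=\min\{Q\bullet X: E\bullet X=1,\ A_H\bullet X\le\tfrac12,\ X\succeq O,\ X\ge O\}.\tag{1}$$

They note that other triangle-free graphs lead to other bounds, and leave the choice open. Here we allow arbitrary diagonals and a whole family $\mathcal F$ of graphs on $\{1,\dots,n\}$ at once:

$$\ell_Q^{\mathcal F}=\sup\Big\{\ell_S+\sum_{H\in\mathcal F}\ell_{T_H}:\ Q=S+\sum_{H\in\mathcal F}T_H,\ S\succeq O,\ \mathcal G(T_H)\subseteq H\Big\}.\tag{2}$$

We write $\ell^H_Q$ if $\mathcal F=\{H\}$.

Later work added further graph cuts to (1), see [2, 5], or used Parrilo's hierarchy [21]. De Klerk and Pasechnik [9] showed that its first level contains $E-2A_H$ for every triangle-free $H$, which covers constant diagonals. Baek and Vargas [1] recently proved their conjecture that level $\omega(H)-1$ is exact for $E-A_H$, where $\omega$ is the clique number. These exactness results concern graph matrices. For general real data, Gökmen and Yıldırım [14] related the convexity graph to exactness at level zero.

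Our main result determines the graphs for which a fixed positive level is exact for all real data. A *gem* is a path on four nodes together with a fifth node adjacent to all four. We call a graph *gem-free* if it has no gem as a subgraph, induced or not. Every triangle-free graph is gem-free. We show that level one dominates (2) for the family of all gem-free graphs, and that no higher level covers any further graph. We then construct a relaxation, of polynomial size for fixed $k$, that also covers all $K_5$-free graphs with at most $k$ triangles on each edge.

Section 2 extends (1) to arbitrary diagonals. Section 3 treats gem-free graphs, and Section 4 presents the new relaxation. Section 5 shows that no instance-independent semidefinite relaxation of polynomial size covers all 3-colorable graphs. Section 6 compares the bounds, and Section 7 applies them to weighted cliques.

### 1.1 Notation and known facts

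We write $A\bullet B=\operatorname{tr}(AB)$, $A\circ B$ for the entrywise product, $e^i$ for the unit vectors, and $T[J]$ for a principal submatrix. The neighborhood of a node is $\Gamma(i)$, and $\Gamma[i]=\Gamma(i)\cup\{i\}$. The psd, nonnegative and copositive cones are $\mathcal P$, $\mathcal N$ and $\mathcal C$.

Parrilo's cone $\mathcal K_r$ consists of the matrices $M$ for which $(\sum z_i^2)^r\sum m_{ij}z_i^2z_j^2$ is a sum of squares. It is closed, as is the cone of sums of squares of any fixed degree. Put

$$\ell^{(r)}_Q=\max\{\lambda:Q-\lambda E\in\mathcal K_r\}\le\ell_Q,\qquad \ell^{\rm cop}_Q=\ell_Q^{(0)}.$$

We use the following results.

* **(F1)** $\mathcal K_0=\mathcal P+\mathcal N$, with dual cone $\mathcal P\cap\mathcal N$ [21]. The bound $\ell^{\rm cop}$ is exact for $n\le4$ [10] and for psd matrices [6, Theorem 3].
* **(F2)** $M\in\mathcal K_1$ if and only if $(e^\top x)\,x^\top Mx-\sum_i x_i\,x^\top P^ix$ has nonnegative coefficients for some $P^1,\dots,P^n\in\mathcal P$ [4, 21]. Thus $\ell^{(1)}$ is the value of a semidefinite program (SDP) with $n$ blocks of order $n$ and $O(n^3)$ linear inequalities.
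* **(F3)** If $X\in\mathcal P\cap\mathcal N$ and the graph of its nonzero entries has no odd cycle of length at least five, then $X$ is completely positive [17].
* **(F4)** The Horn form $h(y_0,\dots,y_4)=(\sum y_a)^2-4\sum y_ay_{a+1}$, with indices modulo 5, is copositive, but $h(z\circ z)$ is not a sum of squares [10, 21].

### 1.2 Semidefinite relaxations

A *relaxation of size $R$* is a set

$$\mathcal R=\{\Pi(Y):Y\in\mathcal L,\ Y\succeq O\}$$

that contains $xx^\top$ for all $x\in\Delta$ and on which $E\bullet X=1$. Here $\mathcal L$ is an affine space of symmetric $R\times R$ matrices and $\Pi$ is linear. Linear inequalities count as blocks of order one. The set $\mathcal R$ does not depend on $Q$, and its bound is $\inf\{Q\bullet X:X\in\mathcal R\}$.

These bounds and the bounds $\ell^{(r)}$ are superadditive in $Q$. This gives a dominance principle:

**(D)** *Such a bound dominates $\ell^{\mathcal F}$ if and only if it is exact on $\mathcal P$ and on every $T$ whose convexity graph lies in a member of $\mathcal F$.*

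## 2 Edge-optimal bounds with arbitrary diagonal

Freeing the diagonal turns the scalar cut in (1) into a matrix inequality. Define

$$W_H(X)=\operatorname{Diag}\big((X-A_H\circ X)e\big)-A_H\circ X .$$

This is a comparison matrix of the kind used in [2, 12]. The cut in (1) is the single consequence $e^\top W_H(X)e\ge0$ of $W_H(X)\succeq O$.

**Theorem 1** *For every triangle-free graph $H$ and every $Q$,*

$$\ell_Q^H=\min\{Q\bullet X:E\bullet X=1,\ W_H(X)\succeq O,\ X\in\mathcal P\cap\mathcal N\}.$$

**Proof.** For $d\in\mathbb R^n_+$, let $T(d)$ have entries $-d_id_j$ on the edges of $H$ and $(d_i^2+d_j^2)/2$ elsewhere, including the diagonal. Its convexity graph lies in $H$, and on an edge of $H$ its form is $(d_ix_i-d_jx_j)^2$. Since the minimum is attained on a clique, $T(d)$ is copositive. Put $\mathcal K=\mathcal K_0+\operatorname{cone}\{T(d):d\in\mathbb R^n_+\}$.

Let $Q=S+T$ be feasible in (2), and put $d_i=\sqrt{t_{ii}-\ell_T}$. Then $T-\ell_TE-T(d)\in\mathcal N$. On edges this follows from copositivity of $T-\ell_TE$, and on non-edges from $c_{ij}\le0$. By (F1), $Q-(\ell_S+\ell_T)E\in\mathcal K$.

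Conversely, let $Q-\lambda E=S+N+\sum_pT(d^p)$ with $S\in\mathcal P$ and $N\in\mathcal N$. We may move the diagonal of $N$ into $S$. Then $T=Q-S$ satisfies $\mathcal G(T)\subseteq H$ and $\ell_T\ge\lambda$, while $\ell_S\ge0$.

Hence $\ell_Q^H=\sup\{\lambda:Q-\lambda E\in\mathcal K\}$. As $E$ is interior to $\mathcal K$, conic duality gives

$$\ell_Q^H=\min\{Q\bullet X:E\bullet X=1,\ X\in\mathcal K^*\}.$$

Finally, $T(d)\bullet X=d^\top W_H(X)d$. For $X\in\mathcal N$ the off-diagonal entries of $W_H(X)$ are nonpositive, so this form is nonnegative on $\mathbb R^n_+$ exactly when it is psd. □

## 3 Neighborhood bounds

### 3.1 Reduction to closed neighborhoods

Fix $T$ and take neighborhoods in $\mathcal G(T)$. Let $\psi_i(j)=j$ for $j\in\Gamma(i)$, and $\psi_i(j)=i$ otherwise. The vector

$$y^i=\sum_jx_j\,e^{\psi_i(j)}$$

arises from $x$ by moving the entries of all non-neighbors of $i$ onto $i$. It is supported on $\Gamma[i]$. This is Zykov's symmetrization [25], and we average it over $i$.

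**Lemma 1** *For every symmetric $T$, the cubic form*

$$(e^\top x)\,x^\top Tx-\sum_ix_i\,(y^i)^\top Ty^i$$

*has nonnegative coefficients.*

**Proof.** The form equals $\frac13\sum_{i,j,l}\sigma_{ijl}\,x_ix_jx_l$, where

$$\sigma_{ijl}=t_{jl}+t_{il}+t_{ij}-t_{\psi_i(j)\psi_i(l)}-t_{\psi_j(i)\psi_j(l)}-t_{\psi_l(i)\psi_l(j)}.$$

Regard a repeated index as a non-adjacent pair, with $c_{ii}=0$. Up to symmetry there are four cases.

| Adjacent pairs | Subtracted terms | $\sigma_{ijl}$ |
|---|---|---|
| all three | $t_{jl}+t_{il}+t_{ij}$ | $0$ |
| $ij$ and $il$ | $t_{jl}+t_{ij}+t_{il}$ | $0$ |
| only $jl$ | $t_{ii}+2t_{jl}$ | $(c_{jl}-c_{ij}-c_{il})/2$ |
| none | $t_{ii}+t_{jj}+t_{ll}$ | $-(c_{ij}+c_{il}+c_{jl})/2$ |

The numbers $c$ are positive on edges and nonpositive elsewhere, so $\sigma_{ijl}\ge0$ in each case. □

On each neighborhood we use a level-zero criterion; compare [14, Section 5].

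**Lemma 2** *If $T\in\mathcal C$ and $\mathcal G(T)$ has no odd cycle of length at least five, then $T\in\mathcal K_0$.*

**Proof.** For $X\in\mathcal P\cap\mathcal N$ put $X'=X+\sum x_{ij}(e^i-e^j)(e^i-e^j)^\top$, summing over the non-edges $\{i,j\}$. Then $X'\in\mathcal P\cap\mathcal N$ vanishes on non-edges, so it is completely positive by (F3). Therefore

$$T\bullet X=T\bullet X'-\sum x_{ij}c_{ij}\ge0,$$

and (F1) gives the claim. □

**Theorem 2** *For every symmetric $T$,*

$$\ell_T^{(1)}\ge\min_i\ \ell^{\rm cop}_{T[\Gamma[i]]}.\tag{3}$$

*If $\mathcal G(T)$ is gem-free, then $\ell^{(1)}_T=\ell_T$. Consequently, for the family $\mathcal F_0$ of all gem-free graphs,*

$$\ell_Q^{\mathcal F_0}\le\ell_Q^{(1)}\quad\text{for every }Q.$$

**Proof.** Subtracting $\lambda E$ preserves $\mathcal G(T)$ and lowers every bound by $\lambda$. For (3) we may therefore assume $T[\Gamma[i]]\in\mathcal K_0$ for all $i$, and must show $T\in\mathcal K_1$. The map $x\mapsto y^i$ is linear with nonnegative coefficients. Hence $(y^i)^\top Ty^i$ is a psd form in $x$ plus a form with nonnegative coefficients. Lemma 1 and (F2) give $T\in\mathcal K_1$.

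Now let $\mathcal G(T)$ be gem-free. A cycle of length at least five inside $\Gamma[i]$ would contain a path on four nodes of $\Gamma(i)$, and this path would form a gem with $i$. So Lemma 2 applies to every $(T-\ell_TE)[\Gamma[i]]$, and (3) gives exactness. The last assertion follows from (D). □

For the unweighted matrices $T=E-A_H$, inequality (3) is known [16, 22]. A related cubic identity for matrices with unit diagonal and entries $0,\pm1$ appears in [1].

### 3.2 Higher levels cover no further graph

**Theorem 3** *For a graph $H$ the following are equivalent:*

1. *$H$ is gem-free;*
2. *$\ell_T^{(1)}=\ell_T$ whenever $\mathcal G(T)\subseteq H$;*
3. *there is an $r$ such that $\ell_T^{(r)}=\ell_T$ whenever $\mathcal G(T)\subseteq H$.*

**Proof.** By Theorem 2, it remains to show that 3 implies 1. We adapt the scaling argument of [11]. Suppose $H$ contains a path labeled $1,2,3,4$ with a common neighbor labeled $0$. For $0<\kappa\le1$, let $T_\kappa$ be the matrix of $h(\kappa x_0,x_1,\dots,x_4)$ on these nodes, with all other entries equal to one. Then $\ell_{T_\kappa}=0$, and $\mathcal G(T_\kappa)$ lies in the gem.

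Statement 3 gives $T_\kappa\in\mathcal K_r$ for all $\kappa$. Set the other variables to zero, replace $z_0$ by $z_0/\sqrt\kappa$, and multiply by $\kappa^r$. This shows that

$$\big(z_0^2+\kappa(z_1^2+\dots+z_4^2)\big)^r\,h(z\circ z)$$

is a sum of squares. So is its limit $z_0^{2r}h(z\circ z)$ as $\kappa\to0$. The terms of lowest degree in $z_0$ cannot cancel, so every polynomial being squared is divisible by $z_0^r$. This contradicts (F4). □

The gem has clique number three. Thus the theorem of [1] extends from graph matrices to arbitrary data for clique number two, but not for any larger clique number.

## 4 Random ordering bounds

To pass the gem we use rational functions of $x$ in addition to monomials. Fix an integer $k\ge1$ and put $s=(k+1)^{8k^2+1}$.

For a strictly positive $x\in\Delta$, give each index $a$ an independent exponential random variable of rate $x_a$, called its *clock*. For a possibly empty sequence $\sigma$ of distinct indices, let $\mathbf 1_\sigma$ indicate that the clocks increase along $\sigma$. Let $\varphi$ be the random vector with entries $x_a\mathbf 1_\sigma$, for all $a$ and all $|\sigma|\le s$. Define the psd matrix $Y(x)$ with diagonal blocks

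$$x_i\,\mathbb E[\varphi\varphi^\top]\quad(\text{all }i),\qquad x_ix_ax_b\,\mathbb E\mathbf 1_\sigma\quad(\text{all }i,a,b,\ |\sigma|\le2s).$$

Let $\mathcal L$ be the affine hull of the matrices $Y(x)$. Let $\Pi(Y)_{ab}$ be the sum over $i$ of the scalar blocks with empty $\sigma$, so that $\Pi(Y(x))=xx^\top$. The matrices $Y(x)$ are bounded, so boundary points of $\Delta$ are represented by limits. We obtain a relaxation of size at most $n^{C(k)}$ for $n\ge2$, with $C(k)$ depending only on $k$. Denote its bound by $\ell^{{\rm ord},k}$.

**Theorem 4** *We have $\ell^{(1)}_Q\le\ell^{{\rm ord},k}_Q\le\ell_Q$ for every $Q$. If each edge of $\mathcal G(T)$ lies in at most $k$ triangles, then*

$$\ell_T^{{\rm ord},k}\ge\min\{\ell^{\rm cop}_{T[K]}:K\text{ a clique of }\mathcal G(T)\}.\tag{4}$$

*Consequently $\ell_Q^{\mathcal F_k}\le\ell_Q^{{\rm ord},k}$ for every $Q$, where $\mathcal F_k$ consists of all gem-free graphs and all $K_5$-free graphs with at most $k$ triangles on each edge.*

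**Proof.** Suppose $x^\top Tx=U\bullet Y(x)$ for a psd matrix $U$ independent of $x$. This identity extends to $T\bullet\Pi(Y)=U\bullet Y$ on $\mathcal L$, so $\ell^{{\rm ord},k}_T\ge0$. The certificates in (F2) have this form, which proves the first assertion.

For (4), shift $T$ so that $T[K]\in\mathcal K_0$ for all cliques $K$. By Lemma 1 it suffices to write each $x_i(y^i)^\top Ty^i$ in the form $U\bullet Y(x)$. Fix $i$, and let $L$ be the graph induced by $\Gamma(i)$. Its degrees are at most $k$.

*Merging.* The pairs at distance two in $L$ form a graph with degrees at most $k^2$. Partition them into $2k^2$ matchings, and process one matching per round. Start with $\eta=y^i$ and all nodes of $L$ alive. If both nodes $j,l$ of a pair are alive, the one with the larger clock dies and passes its entry of $\eta$ to the other.

Conditionally on all previous outcomes, the clocks of the living nodes are independent and exponential with rates $\eta_j$. This follows by induction, because the minimum of two independent exponentials has the sum of their rates and is independent of which one attains it.

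A merge therefore adds $\zeta(e^j-e^l)$ to $\eta$, where $\zeta=\eta_l$ with probability $\eta_j/(\eta_j+\eta_l)$, and $\zeta=-\eta_j$ otherwise. Its conditional mean is zero and its conditional second moment is $\eta_j\eta_l$. For the final vector $\eta^*$ we obtain

$$(y^i)^\top Ty^i=\mathbb E\big[(\eta^*)^\top T\eta^*\big]+\mathbb E\sum_{\text{merges }\{j,l\}}(-c_{jl})\,\eta_j\eta_l,\tag{5}$$

with $\eta_j,\eta_l$ taken just before the merge. Merged nodes are non-adjacent, so $-c_{jl}\ge0$.

*Gram vectors.* No two survivors are at distance two in $L$, so the survivors induce a disjoint union of cliques. For each clique $K$ of $L$, write $T[K\cup\{i\}]$ as a Gram matrix of vectors $v^K_j\in\mathbb R^n$ plus a nonnegative matrix with zero diagonal. After orthogonal transformations, all $v_i^K$ equal a fixed vector $v_i$ with $|v_i|^2=t_{ii}$.

For a survivor $j$ put $v_j=v_j^K$, where $K$ is its surviving component. Then $v_j^\top v_l\le t_{jl}$ for all $j,l$ among $i$ and the survivors. Within one set $K\cup\{i\}$ this holds by construction. Across different components it follows from $v_j^\top v_l\le(t_{jj}+t_{ll})/2\le t_{jl}$.

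Let $a^*$ be the node that finally holds $x_a$, with $a^*=i$ for $a\notin\Gamma(i)$. Then $\eta^*=\sum_ax_ae^{a^*}$, and (5) becomes

$$(y^i)^\top Ty^i=\mathbb E\Big|\sum_ax_av_{a^*}\Big|^2+\sum_{a,b}x_ax_b\,\mathbb E\gamma_{ab}.\tag{6}$$

Here $\gamma_{ab}\ge0$ equals $t_{a^*b^*}-v_{a^*}^\top v_{b^*}$, increased by $-c_{jl}/2$ if a merge of $j$ and $l$ brings $x_a$ and $x_b$ together.

*Locality.* What happens at a node during the first $p$ rounds depends only on the order of the clocks within distance $2p$ in $L$. The entry $x_a$ travels a distance of at most $4k^2$, and its final clique lies within distance $4k^2+1$ of $a$. Hence its route and the vector $v_{a^*}$ depend only on the order of the clocks in the ball of radius $8k^2+1$ around $a$. This ball has at most $s$ nodes.

It follows that each coordinate of $\sum_ax_av_{a^*}$ is $u^\top\varphi$ for some $u$ independent of $x$. Likewise, each $\gamma_{ab}$ is a fixed nonnegative combination of indicators $\mathbf 1_\sigma$ with $|\sigma|\le2s$. Multiplying (6) by $x_i$ gives the required form and proves (4).

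If $\mathcal G(T)$ is also $K_5$-free, the right-hand side of (4) equals $\ell_T$ by (F1). Theorem 2 and (D) finish the proof. □

**Remark 1** For fixed $k$, this SDP can be written down in polynomial time. Extend $Y$ homogeneously to the positive orthant. Each entry is a rational function of at most $2s+3$ variables, taken from a finite list up to renaming variables. By inclusion–exclusion, a linear combination of entries vanishes identically if it vanishes at all points that differ from $e$ in at most $2s+3$ coordinates. On each such slice it is a rational function of bounded degree, so a grid of bounded size suffices. Thus polynomially many explicit points span $\mathcal L$. The exponent is far too large for practical use.

## 5 Limits of semidefinite bounds

We now show that Theorem 4 needs a restriction beyond the clique number. The result concerns relaxations in the sense of Section 1.2. Each single instance with a 3-colorable convexity graph is easily solved by listing its cliques.

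### 5.1 A degree bound for the Horn form

Let $\nu=d^9$ and $m=4\nu$. Split $u\in\{0,1\}^m$ into four blocks of length $\nu$, with sums $y_1,\dots,y_4$, and put $f_0(u)=h(d,y_1,\dots,y_4)$. Let $\Sigma_d$ be the cone of sums of squares of polynomials of degree at most $d$ on the cube. We follow the classical route of symmetrization and a derivative inequality.

**Lemma 3** *For all large $d$, no member of $\Sigma_d$ is within 2 of $f_0$ at every point of the cube.*

**Proof.** Suppose that for infinitely many $d$ there is such a member $|p|^2$, where $p$ is a vector of multilinear polynomials of degree at most $d$. For $\theta\in\mathbb R^4$ and $\xi\in\{\pm1\}^m$, substitute

$$u_j=\sin^2\theta_a+\xi_j\sin\theta_a\cos\theta_a\qquad(j\text{ in block }a).$$

Stack the $2^m$ vectors $p(u)$ and divide by $2^{m/2}\nu$. The result $g(\theta)$ is a vector of trigonometric polynomials of degree at most $2d$ in each variable.

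For uniform random signs, the $u_j$ are independent and have the same first two moments as Bernoulli variables of mean $\beta_a=\sin^2\theta_a$. Since $|p|^2$ has degree at most two in each variable,

$$|g(\theta)|^2=h(d/\nu,\beta_1,\dots,\beta_4)+\nu^{-1}\sum_a\beta_a(1-\beta_a)+O(\nu^{-2}).\tag{7}$$

Thus $|g|=O(1)$. Bernstein's inequality, applied to $w^\top g$ for unit vectors $w$, bounds the third derivatives of $g$ by $O(d^3)$ in norm.

Let $q$ be the quadratic Taylor polynomial of $g$ at zero. Put $\rho=d^{-4}$, so that $d/\nu=\rho^2$. Uniformly for $v\in[-1,1]^4$ we have $|g(\rho v)-q(\rho v)|=O(\rho^2/d)$, and (7) gives

$$|\rho^{-2}q(\rho v)|^2=h(1,v_1^2,\dots,v_4^2)+O(1/d).$$

So $h(1,v\circ v)$ is a limit of sums of squares of quadratics, and hence is one itself. Homogenizing contradicts (F4). □

### 5.2 From degree to size

Transfers from sum-of-squares degree to SDP size originate with Lee, Raghavendra and Steurer [20]. Kothari and Lin [18] recently obtained one that gives exponential bounds for constraint satisfaction. We claim no novelty for the principle, but prove the variant we need. The proof combines pattern matrices [23], rescaling as in [7], the degree reduction of [20], and a Combes–Thomas estimate [8].

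For $z\in\{0,1\}^{m\times b}$, a *label* $\alpha$ chooses a position $j_i$ and a bit $w_i$ for each row $i$. It reads the string $z_\alpha=(z_{ij_i}\oplus w_i)_{i\le m}$, where $\oplus$ is addition modulo 2.

**Lemma 4** *There is an absolute constant $C\ge1$ with the following property. Let $1\le d\le m$, $0<\varepsilon\le1$ and $b\ge C(m/\varepsilon)^4$. Let $f:\{0,1\}^m\to[0,1]$ have uniform distance at least $\varepsilon$ from $\Sigma_d$. If $f(z_\alpha)=A_\alpha\bullet\Phi_z$ for all $\alpha,z$, with psd matrices of order $R$, then $R>2^d$.*

**Proof.** Assume $R\le2^d$. Averages over cubes and labels are uniform.

*Normalization.* Restrict to the range of $\sum_z\Phi_z$. After a congruence, $I$ maximizes the determinant over the convex hull of the $\Phi_z$. Optimality gives $\operatorname{tr}\Phi_z\le R$, and $f\le1$ gives $\operatorname{tr}A_\alpha\le1$.

By separation, there is a function $D$ on $\{0,1\}^m$ with $\mathbb E|D|=1$, $\mathbb E[Df]\le-\varepsilon$, and $\mathbb E[Dp]\ge0$ for all $p\in\Sigma_d$. Let $\mu(u)$ be twice the mean of $|D(u')|$, where $u'$ arises from $u$ by flipping each bit independently with probability $1/(2m)$. Then $\mu>0$, $\mu\ge|D|$ and $\mathbb E\mu=2$. One bit flip changes $\mu$ by a factor of at most $2m$. Put

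$$F_z=\mathbb E_\alpha D(z_\alpha)A_\alpha,\qquad G_z=I/R+\mathbb E_\alpha\,\mu(z_\alpha)A_\alpha .$$

For fixed $z$ the string $z_\alpha$ is uniform. Therefore

$$F_z\bullet\Phi_z\le-\varepsilon,\quad G_z\bullet\Phi_z\le3,\quad I/R\preceq G_z\preceq3I,\quad -G_z\preceq F_z\preceq G_z .$$

Let $\delta=\varepsilon/6$. For every $z$, the matrix $Z=G^{-1/2}FG^{-1/2}$ has spectrum in $[-1,1]$ and an eigenvalue at most $-2\delta$.

*A negative direction.* Define the symmetric matrix function

$$B=(I-G^{-1}F)^LG^{-1}=G^{-1/2}(I-Z)^LG^{-1/2}.$$

Its Frobenius norm $|B_z|$ is at least $1/3$. Expanding in eigenvectors of $Z$ gives

$$\operatorname{tr}B(F+\delta G)B=\operatorname{tr}G^{-1}(I-Z)^{2L}(Z+\delta I)\le2R^2(1+\delta)^{2L}-\tfrac\delta3(1+2\delta)^{2L}.$$

This is negative for some integer $L=O(m/\varepsilon^2)$. With $\|B\|^2=\mathbb E_z|B_z|^2$, we get

$$\mathbb E_z\operatorname{tr}(BFB)\le-\frac\delta R\,\|B\|^2.\tag{8}$$

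*Fourier decay.* On any cube let $\Lambda=\sum_j(I-X_j)/2$, where $X_j$ flips bit $j$. This operator multiplies the character $\chi_J$ by $|J|$. Put $\tau=1/(8m^2)$, and write $\widetilde W=e^{\tau\Lambda}We^{-\tau\Lambda}$ for an operator $W$. Functions act by multiplication.

On the $m$-cube, $K=\mu^{-1/2}\Lambda\mu^{1/2}$ has norm at most $m(1+\sqrt{2m})/2\le2m^2$. Hence

$$\mu^{-1/2}\,\widetilde\mu\,\mu^{-1/2}=e^{\tau K}e^{-\tau K^\top}$$

is within $e^{1/2}-1<1$ of the identity, so $\widetilde\mu$ has psd symmetric part. This property survives shifts of the cube, tensor products with psd matrices, and averaging. Thus the symmetric part of $\widetilde G$ is at least $I/R$, and $\widetilde G^{-1}$ has operator norm at most $R$.

The operator norm of $\widetilde F$ is at most $e^{\tau m}\max|D|\le2^{m+1}$. Conjugation respects products and inverses, and $\Lambda$ annihilates constants. Applying $\widetilde B$ to the $R$ constant unit vectors therefore gives

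$$\|e^{\tau\Lambda}B\|\le R^{3/2}(1+2^{m+1}R)^L=\exp O(m^2/\varepsilon^2).$$

Consequently, for some $\kappa=O(m^4/\varepsilon^2)$, the Fourier terms of $B$ with $|J|>\kappa$ have total squared norm at most $\delta^2\|B\|^2/(32R^2)$.

*Degree reduction.* Let $B^\alpha$ collect the terms for which $J$ contains more than $d$ of the positions chosen by $\alpha$. For $|J|\le\kappa$, this happens with probability at most $(\kappa/b)^{d+1}$. Choose $C$ so that $b\ge32\kappa/\delta^2$. Since $R\le2^d$, the probability is then at most $\delta^2/(32R^2)$. Altogether,

$$\mathbb E_\alpha\|B^\alpha\|^2\le\frac{\delta^2}{16R^2}\,\|B\|^2 .$$

When the unread bits are fixed, $\operatorname{tr}(B-B^\alpha)A_\alpha(B-B^\alpha)$ lies in $\Sigma_d$ as a function of $z_\alpha$. Its average against $D(z_\alpha)$ is therefore nonnegative. It differs from $\operatorname{tr}BA_\alpha B$ by at most $2|B_z||B^\alpha_z|+|B_z^\alpha|^2$. This estimate does not depend on the bits $w$, and $\mathbb E_w|D(z_\alpha)|=1$. By the Cauchy–Schwarz inequality and $\|B^\alpha\|\le\|B\|$,

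$$\mathbb E_z\operatorname{tr}(BFB)\ge-3\|B\|\big(\mathbb E_\alpha\|B^\alpha\|^2\big)^{1/2}\ge-\frac{3\delta}{4R}\,\|B\|^2 .$$

This contradicts (8). □

**Theorem 5** *For all large $n$, every relaxation that is exact on all matrices with 3-colorable convexity graph has size at least $2^{n^{1/120}}$.*

**Proof.** Take $d=\lfloor n^{1/118}\rfloor$, $m=4d^9$, $\varepsilon=1/(4m^2)$ and $b=\lceil C(m/\varepsilon)^4\rceil$. Then $2mb=O(d^{117})$, so $2mb\le n$ for large $n$. Index $2mb$ coordinates by triples $(i,j,w)$. Let $x^z\in\Delta$ have entries $(z_{ij}\oplus w)/(mb)$ there and zeros elsewhere.

For a label $\alpha$ and $a=1,\dots,4$, let $V_a$ consist of the triples $(i,j_i,w_i)$ with $i$ in block $a$. Let $V_0$ contain all other coordinates. Writing $x(V)$ for the sum over $V$, define the copositive matrix $T_\alpha$ by

$$x^\top T_\alpha x=\varepsilon\,h\big(d\,x(V_0),\ mb\,x(V_1),\dots,mb\,x(V_4)\big).$$

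The sets $V_0$, $V_1\cup V_3$ and $V_2\cup V_4$ are independent in $\mathcal G(T_\alpha)$, so this graph is 3-colorable. Moreover $(x^z)^\top T_\alpha x^z=f(z_\alpha)$, where

$$f(u)=\varepsilon\,h\Big(d-\frac{d\,e^\top u}{mb},\,y_1,\dots,y_4\Big)\in[0,1].$$

We have $|f/\varepsilon-f_0|\le2(d+m)d/b\le1$. By Lemma 3, $f$ has distance at least $\varepsilon$ from $\Sigma_d$.

It remains to apply the usual factorization argument [15]. Let the relaxation have size $R$. Passing to the smallest face of the psd cone that contains its feasible matrices $Y$, we may assume strict feasibility. Exactness and SDP duality give $U_\alpha\succeq O$ and $\beta_\alpha\ge0$ with

$$T_\alpha\bullet\Pi(Y)=U_\alpha\bullet Y+\beta_\alpha\qquad(Y\in\mathcal L).\tag{9}$$

Choose a feasible $Y_z$ with $\Pi(Y_z)=x^z(x^z)^\top$. Then $f(z_\alpha)=U_\alpha\bullet Y_z+\beta_\alpha$ is a psd factorization of order at most $R+1$. Lemma 4 yields $R\ge2^d$. □

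**Remark 2** No relaxation of any size is exact on all matrices whose convexity graph lies in a fixed $K_5$. Indeed, the duality in (9) shows that the matrices nonnegative on a relaxation form a projected spectrahedron inside $\mathcal C$. Padding with large off-diagonal entries would show that this set projects onto the $5\times5$ copositive cone. That cone is not a projected spectrahedron [3].

## 6 Comparing the bounds

For the $n$-cycle $H$, $n\ge4$, Theorems 1, 2 and 4 give

$$\ell_Q^{\rm cop}\le\ell_Q^{\rm cved}\le\ell^H_Q\le\ell_Q^{\mathcal F_0}\le\ell^{(1)}_Q\le\ell_Q^{{\rm ord},k}\le\ell_Q .$$

### 6.1 The relation between $\ell^{\rm cved}$ and $\ell^H$

Let $\mathcal U$ be the cone of all copositive matrices with constant diagonal. It contains the cut in (1) and the Motzkin–Straus cuts $(1-1/\omega(G))E-A_G$ of all graphs on $n$ nodes. Even all of $\mathcal U$ does not recover Theorem 1.

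**Proposition 1** *Let $H$ be the 5-cycle, and let $Q=T(d)$ with $d$ positive and non-constant. Then*

$$\ell_Q^{\rm cved}\le\sup\{\lambda:Q-\lambda E\in\mathcal K_0+\mathcal U\}<0=\ell^H_Q=\ell_Q .$$

**Proof.** The form of $Q$ vanishes at $z^{ij}=d_je^i+d_ie^j$ for each edge $ij$, which gives the equalities. The cone $\mathcal K_0+\mathcal U$ is closed, being a sum of closed convex subcones of the pointed closed cone $\mathcal C$. It therefore suffices to exclude $Q=S+N+U$ with $S\in\mathcal P$, $N\in\mathcal N$ and $U\in\mathcal U$.

All three forms would vanish at each $z^{ij}$. If $U$ has diagonal entries $\delta$, then $(z^{ij})^\top Uz^{ij}\ge\delta(d_i-d_j)^2$, which forces $\delta=0$. Also $N$ has zero diagonal. Finally, $Sz^{ij}=0$ says that the vectors $Se^i/d_i$ alternate in sign around an odd cycle, so $S=O$. This contradicts $q_{ii}>0$. □

### 6.2 The relation between $\ell^{(r)}$ and $\ell^{{\rm ord},k}$

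Let $Q$ be the Horn matrix bordered by a zero row and column. It belongs to no $\mathcal K_r$ [19]. Its convexity graph is the wheel with five spokes, which is $K_4$-free and has at most two triangles on each edge. Hence

$$\ell^{(r)}_Q<0=\ell_Q^{{\rm ord},2}\quad\text{for every }r .$$

### 6.3 Excluding a single subgraph

Let $F$ be a graph without isolated nodes, and consider relaxations that are exact whenever $\mathcal G(T)$ has no subgraph $F$.

* If $F$ has at least six nodes, none exists for $n\ge5$, by Remark 2.
* If $F$ contains $K_4$, none has polynomial size, by Theorem 5.
* If $F$ is a subgraph of the gem or of $K_{1,1,3}$, polynomial size suffices, by Theorem 4 with $k=2$.

In the remaining cases, the complement of $F$ on five nodes has no triangle and no four-node path, and it has two nontrivial components. So $F$ is the four-spoke wheel, or that wheel with one spoke removed. We leave these two cases open.

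## 7 Bounds for the weighted clique number

Let $G$ be a graph with positive node weights $w$. Define $B$ by $b_{ii}=1/w_i$, $b_{ij}=0$ on edges, and $b_{ij}=(b_{ii}+b_{jj})/2$ otherwise. Then $\mathcal G(B)=G$, and $1/\ell_B$ is the maximum clique weight $\omega(G,w)$ [13].

Put $\bar\theta'(G,w)=1/\ell_B^{\rm cop}$, with value zero for the graph without nodes. For unit weights this is Schrijver's bound, which [6, Theorem 10] improves to $1/\ell_B^{\rm cved}$. By the inequalities of Section 6, the following result strengthens that theorem and allows arbitrary weights.

**Theorem 6** *For every graph $G$ and all positive weights,*

$$\omega(G,w)\le\frac1{\ell_B^{(1)}}\le\min\Big\{\frac1{\ell_B^{\mathcal F_0}},\ \max_i\big[w_i+\bar\theta'(G[\Gamma(i)],w)\big]\Big\}.$$

*The first inequality is an equality if $G$ is gem-free. If each edge of $G$ lies in at most $k$ triangles, then $\omega(G,w)=1/\ell_B^{{\rm ord},k}$.*

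**Proof.** Taking $S$ in (2) to be the diagonal part of $B$ shows $\ell_B^{\mathcal F_0}>0$. Fix $i$ with $\Gamma(i)\neq\emptyset$, and put $\theta=\bar\theta'(G[\Gamma(i)],w)$ and $y=\sum_{j\in\Gamma(i)}x_j$. Then $B[\Gamma(i)]-E/\theta\in\mathcal K_0$, and the form

$$\frac{x_i^2}{w_i}+\frac{y^2}{\theta}-\frac{(x_i+y)^2}{w_i+\theta}$$

is psd by the Cauchy–Schwarz inequality. Hence $\ell^{\rm cop}_{B[\Gamma[i]]}\ge1/(w_i+\theta)$. This also holds for isolated nodes, with $\theta=0$. The first two assertions now follow from Theorem 2.

For each clique $K$, the matrix $B[K]$ is diagonal and psd, so $\ell^{\rm cop}$ is exact on it. The last assertion follows from (4). □
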